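# Episodic Granger Causality in Quantiles: Finite-Sample Tests and the Exact Detection Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Granger causality in quantiles that is confined to an unknown number of episodes of unknown length. We construct a test, for one quantile or a continuum, that holds its level at every sample size for arbitrary predetermined regressors. It needs neither a bootstrap nor a density estimate. The test has the root-$n$ detection rate against the alternatives of Mayer, Wied and Troster (2024). Against short episodes it attains the exact detection boundary, including the constant, without knowing their number, length, shape or signs. In the sparse part of that range, their statistics can have no asymptotic power. The same procedure dates any number of causal regimes with finite-sample control of the familywise error rate.

## 1 Introduction

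A series causes another in the sense of Granger (1969) if it improves the prediction of that series. The improvement may concern any part of the conditional distribution, so it is natural to look for it in conditional quantiles. Tests of this kind are due to Koenker and Machado (1999) and Troster (2018), among others.

Predictive relationships also change over time. Rossi (2005) therefore tests jointly that a coefficient is constant and that it is zero. Building on Qu (2008), Mayer, Wied and Troster (2024, henceforth MWT) bring this idea to quantile regression. Their main result gives the limit of a sequential subgradient process under alternatives of size $n^{-1/2}$. It yields tests that are pivotal under an additional condition on the design, and are otherwise calibrated by a bootstrap. Related break tests allow for nonstationary designs (Wu and Zhou, 2018) and near-stationary predictors (Hoga, 2026).

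This theory has three limitations. Its size guarantees are asymptotic and restrict the regressors. Its alternatives occupy a fixed share of the sample, although return predictability appears to come in short pockets (Farmer, Schmidt and Timmermann, 2023). Finally, the error control of MWT's dating algorithm rests on a conjecture about the estimated break dates.

We address all three with one procedure. Its familywise error rate, over all sets of dates and quantiles, is controlled in finite samples under MWT's martingale difference assumption alone (Proposition 1). Under their remaining assumptions it retains the root-$n$ rate (Proposition 2).

The main result, Propositions 3 and 4, concerns $N^{\kappa}$ episodes of length $\ell=n/N$ and amplitude $\delta$. The threshold for detection is
$$\ell\delta^2\,\mathcal I=2\rho(\kappa)\log N,$$
where $\mathcal I$ is an explicit information number and $\rho$ is given in (6). Above the threshold our test is consistent. Below it no test has power, even if the null distribution of the data is known. For $\kappa<1/2$, MWT's statistics keep their null limits at every constant multiple of the threshold, already in a location model (Proposition 5).

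The curve $\rho$ is due to Ingster (1997) and Donoho and Jin (2004). The closest result we know is that of Kou and Walther (2022), who obtain it for blocks of elevated means in independent standard normal noise. For a single block see Dümbgen and Spokoiny (2001), Chan and Walther (2013) and, for rank scans, Arias-Castro et al. (2018). Jula Vanegas, Behr and Munk (2022) and Fryzlewicz (2024) give multiscale confidence statements for quantiles without regressors. Our contribution is to find and attain the boundary when the regressors respond to past outcomes, the conditional density is unknown and heteroskedastic, and the nuisance parameter is a function of the quantile level.

Several ingredients are borrowed. Averaging likelihood ratios over locations and sparsity levels follows Chan and Walther (2013, 2015). Test martingales built from quantile hits are used by Casgrain, Larsson and Ziegel (2024), and with covariates by Antonov et al. (2026). Finite-sample inference from such hits appears in Chernozhukov, Hansen and Jansson (2009). Taking the worst case over a confidence set for the nuisance parameter follows Berger and Boos (1994) and Campbell and Dufour (1997).

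Section 2 sets out the model. Section 3 presents the test and its properties. Section 4 compares it with MWT's tests in an example, and Section 5 concludes. All proofs are in the Appendix.

An interval of dates is a set $I$ of consecutive integers in $\{1,\dots,n\}$, and $|I|$ is its cardinality. The norm $\|\cdot\|$ is Euclidean, and $\psi_\tau(u)=1\{u\le0\}-\tau$. The data may form a triangular array. The letter $C$ denotes constants that do not depend on $n$, and "w.p.a.1" means with probability approaching one.

## 2 Granger Causality

Let $z_i\in\mathbb R^p$ contain the potential causes and $w_i\in\mathbb R^k$ the controls, which may include lags of $y_i$. The vector $x_i=(z_i',w_i')'$ takes values in a closed set $\mathcal X\subset\mathbb R^m$, where $m=p+k$. Put $\mathcal F_{i-1}=\sigma(x_1,y_1,\dots,x_{i-1},y_{i-1},x_i)$. We write $\mathsf E_{i-1}$ for expectation given $\mathcal F_{i-1}$, and $F_i$ for the corresponding distribution function of $y_i$.

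Fix $\mathcal T=[\tau_-,\tau_+]\subset(0,1)$, which may be a single point. As in MWT, the conditional quantiles are
$$Q_{y_i}(\tau\mid\mathcal F_{i-1})=x_i'\beta_i(\tau),\qquad \beta_i(\tau)=(\gamma_i(\tau)',\alpha(\tau)')',\qquad\tau\in\mathcal T,\tag{1}$$
with nonrandom coefficients. The null hypothesis $H_0$ is that $\gamma_i(\tau)=0$ for all $i$ and all $\tau\in\mathcal T$.

Under the alternative there are $K\ge1$ disjoint *episodes* $I_j=\{t_j+1,\dots,t_j+\ell\}$, with arbitrary positions and signs $\sigma_j\in\{-1,1\}$, such that
$$\gamma_i(\tau)=\sigma_j\,\delta\,g\Big(\frac{i-t_j}{\ell},\tau\Big)\ \text{ for }i\in I_j,\qquad\gamma_i(\tau)=0\ \text{ elsewhere}.\tag{2}$$
The numbers $K$, $\ell$ and $\delta>0$ may depend on $n$, and we set $N=n/\ell$. The shape $g(v,\tau)=\sum_l g_l(v)\Delta_l(\tau)$ is a fixed finite sum. Each $g_l:[0,1]\to\mathbb R$ is Riemann integrable and each $\Delta_l:\mathcal T\to\mathbb R^p$ is continuous. We require $\int_0^1\|g(v,\tau)\|dv>0$ for some $\tau$.

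The local alternatives of MWT are the case $K=1$, $\ell=n$, $\delta=n^{-1/2}$.

## 3 Test Statistics

We multiply subgradient contributions within blocks of dates and then combine the blocks.

A *tent* is a function $t\mapsto\prod_l(1-|2^st_l-j_l|)_+$ of $t=(v,x)\in[0,1]\times\mathbb R^m$, with integers $s\ge1$ and $j_l$. The tents with a given $s$ sum to one. Fix a countable dense set $\mathcal T_0\subset\mathcal T$. An *instrument* is a function $\phi(v,x,\tau)$ that vanishes unless $\tau$ lies in a finite set $\mathcal T_\phi\subset\mathcal T_0$, and that is a finite rational combination of tents for each such $\tau$. Put $|\phi|=\sum_\tau\sup_{v,x}|\phi(v,x,\tau)|$, and fix an enumeration $\phi_1,\phi_2,\dots$ of the instruments.

An index $b=(b_1,\dots,b_6)$ of positive integers specifies an instrument, a block length, a step size, a sparsity level and a weight:
$$\phi=\phi_{b_1},\quad L=ne^{-b_3/b_2},\quad\theta=\frac{b_5}{\sqrt L},\quad\epsilon=e^{-b_6},\quad\pi_b=\prod_{l=1}^6\frac1{b_l(b_l+1)}.$$
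We use only the *admissible* indices, which are those with $\max_lb_l\le\log^2n$, $L\ge1$ and $\theta|\phi|\le1/2$. Their weights sum to at most one.

The *blocks* of $b$ are the sets of dates in those intervals
$$\big(L(j+b_4/b_2),\ L(j+1+b_4/b_2)\big],\qquad j\in\mathbb Z,$$
that lie in $(0,n]$. There are at most $n/L$ of them. Let $v_i\in(0,1]$ be the relative position of $i$ in its interval.

For $A\subset\{1,\dots,n\}\times\mathcal T$ and nonempty sets $\mathcal C(\tau)\subset\mathbb R^k$, define
$$Z_i(\mathcal C)=\sum_{\tau\in\mathcal T_\phi}\ \min_{a\in\mathcal C(\tau)}\phi(v_i,x_i,\tau)\psi_\tau(y_i-w_i'a),$$
$$M_b(A,\mathcal C)=\prod_{\text{blocks }B}\Big[1-\epsilon+\epsilon\,1\{B\times\mathcal T_\phi\subset A\}\prod_{i\in B}\{1+\theta Z_i(\mathcal C)\}\Big].\tag{3}$$
We write $M_b(A,a)$ when the sets are singletons. Let $\zeta\in(0,1)$ be the significance level.

**Algorithm 1.**

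*Step 1.* For $\tau\in\mathcal T_0$, form
$$\mathcal C_A(\tau)=\Big\{a\in\mathbb R^k:\sum_{b:\,\mathcal T_\phi=\{\tau\}}\pi_bM_b(A,a)<1/\zeta\Big\}.$$
If one of these sets is empty, flag $A$ and stop.

*Step 2.* Flag $A$ if $\sum_b\pi_bM_b(A,\mathcal C_A)\ge1/\zeta$.

An interval $I$ is identified with $I\times\mathcal T$. We reject $H_0$ if $\{1,\dots,n\}$ is flagged. The statistic (3) increases with $A$ and decreases as the sets $\mathcal C(\tau)$ grow. Hence every superset of a flagged set is flagged.

Each result below uses only some of the following assumptions.

**Assumption A.** $F_i(x_i'\beta_i(\tau))=\tau$ almost surely, for all $i$ and $\tau\in\mathcal T$.

**Assumption B.** Let $f_i(s,\tau)=\{F_i(x_i'\beta_i(\tau)+s)-\tau\}/s$. For each $\tau\in\mathcal T$ and $M<\infty$, the following hold on $\{\|x_i\|\le M\}$, with nonrandom bounds that are uniform in $i$.

- **B.1** For some $c>0$ and all large $n$, we have $c\le f_i(s,\tau)\le1/c$ whenever $0<|s|\le c$.
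- **B.2** $f_i(s,\tau)-f(x_i,\tau)\to0$ as $(s,n)\to(0,\infty)$, where $f$ is positive and continuous on $\mathcal X\times\mathcal T$.

**Assumption C.** The following hold uniformly over intervals with $|I|\le\ell$.

- **C.1** For some $c>0$,
$$\inf_{\|u\|=1}\#\{i\in I:\|x_i\|\le1/c,\ |x_i'u|\ge c\}\ge c|I|-o_p(\ell).$$
- **C.2** There is a probability measure $\mu$ on $\mathcal X$, whose support spans $\mathbb R^m$, such that $\sum_{i\in I}h(x_i)=|I|\int h\,d\mu+o_p(\ell)$ for each bounded continuous $h$.

Assumption A is MWT's martingale difference condition. Assumption B.1 follows from B.2, and also from MWT's Assumption B applied to $F_i$. Assumption C.1 follows from C.2, by taking bump functions around a basis chosen in the support of $\mu$. No moments are required. Since $\mu$ is tight, it suffices to check C.2 for tents in $x$.

Assumption C.2 allows feedback. Suppose that under $H_0$ we have $x_{i+1}=\Gamma(x_i,\eta_i)$ with i.i.d. $\eta_i$, where the maps $\Gamma(\cdot,\eta)$ are contractions of a compact $\mathcal X$ in some norm, with a common factor. Suppose also that the alternative changes this recursion by $O(\delta)$. Then $x_i$ stays within $O(\delta)$, plus a geometrically decaying term, of the stationary null solution. For that solution and Lipschitz $h$, the bounded differences inequality shows that a deviation of order $\ell$ on a given interval has probability at most $2e^{-c\ell}$. A union bound over a grid of $O(N)$ intervals gives the convergence in C.2 whenever $\delta\to0$ and $\ell/\log(eN)\to\infty$.

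**Proposition 1.** *Let Assumption A hold and put $A_0=\{(i,\tau):\gamma_i(\tau)=0\}$. For every $n$, with probability at least $1-\zeta$, no subset of $A_0$ is flagged. In particular, the test of $H_0$ has level $\zeta$.*

The regressors may be trending, integrated, explosive or heavy-tailed. The sets to be examined may be chosen after seeing the data.

### 3.1 Granger Causality in a Single Episode

**Proposition 2.** *Let (2), A and B.1 hold, with $\zeta$ fixed, $\delta=O(1)$ and $\ell\delta^2/\log(eN)\to\infty$. Suppose that one of the following holds:*

*(i) Assumption C.1;*

*(ii) $\ell=n$, $\sup_{i,n}\mathsf E\|x_i\|^4<\infty$, and $n^{-1}\sum_{i\le\lambda n}x_ix_i'\to_p\lambda\mathsf J$ uniformly in $\lambda\in[0,1]$, with $\mathsf J$ nonrandom and positive definite.*

*Then w.p.a.1 the episode $I_1$ is flagged and $H_0$ is rejected.*

The conditions on the regressors in (ii) follow from MWT's Assumption C. Under their assumptions, the test is therefore consistent in each of their directions as soon as $\sqrt n\,\delta\to\infty$. This includes fixed alternatives.

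### 3.2 Granger Causality in Any Number of Episodes

We now determine the exact threshold. Suppose that
$$N\to\infty,\qquad\delta\to0,\qquad\frac{\log K}{\log N}\to\kappa\in[0,1],\qquad\frac{\ell\delta^2}{2\log N}\to r\in(0,\infty).\tag{4}$$
This allows every length with $\ell=o(n)$ and $\ell/\log n\to\infty$.

Put $d(v,x,\tau)=f(x,\tau)\,z'g(v,\tau)$ for $\tau\in\mathcal T$, and $d=0$ for $\tau\in\{0,1\}$. Define
$$\mathcal I=\sup\int_0^1\!\!\int\sum_{j=0}^{s}\frac{\{d(v,x,\tau_{j+1})-d(v,x,\tau_j)\}^2}{\tau_{j+1}-\tau_j}\,\mu(dx)\,dv\ \in(0,\infty].$$
The supremum runs over finite sets $\tau_1<\dots<\tau_s$ in $\mathcal T$, with $\tau_0=0$ and $\tau_{s+1}=1$. If $d$ is continuously differentiable on $\mathcal T$, the Cauchy–Schwarz inequality and Fatou's lemma give
$$\mathcal I=\int_0^1\!\!\int\Big[\frac{d(v,x,\tau_-)^2}{\tau_-}+\int_{\mathcal T}(\partial_\tau d)^2d\tau+\frac{d(v,x,\tau_+)^2}{1-\tau_+}\Big]\mu(dx)\,dv.\tag{5}$$
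At a single quantile the bracket equals $d^2/\{\tau(1-\tau)\}$. Finally, let
$$\rho(\kappa)=\begin{cases}(1-\sqrt\kappa)^2,&0\le\kappa\le1/4,\\ 1/2-\kappa,&1/4<\kappa<1/2,\\ 0,&1/2\le\kappa\le1.\end{cases}\tag{6}$$

**Proposition 3.** *Let (2), (4), A, B.2 and C.2 hold. Let $\zeta$ be fixed or, more generally, satisfy $\log(1/\zeta)=o(\log N)$. If $r\mathcal I>\rho(\kappa)$, then $H_0$ is rejected w.p.a.1. If in addition $K=1$, then any given interval $I\supset I_1$ with $|I|/\ell\to\infty$ is flagged w.p.a.1.*

The converse holds around every sufficiently smooth null model.

**Assumption S.** Under $P_0$, Assumption C.2 holds and $F_i=F(\cdot\mid x_i)$ for a fixed $F$ with $F(w'\alpha(\tau)\mid x)=\tau$ on $\mathcal X\times\mathcal T$. The derivatives $F_y$ and $F_{yy}$ are bounded, jointly continuous, and uniformly continuous in $y$ uniformly in $x$. The function $f(x,\tau)=F_y(w'\alpha(\tau)\mid x)$ is bounded away from zero. The component $z$ is bounded on $\mathcal X$, and $\alpha$ and the $\Delta_l$ are continuously differentiable.

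**Proposition 4.** *Let S and (4) hold with $r\mathcal I<\rho(\kappa)$. For every sequence of tests there are laws $P_n$ that satisfy (2), A, B.2 and C.2, with the given $K,\ell,\delta,g$ and the same $\alpha,f,\mu$ as $P_0$, such that*
$$P_n(\text{reject})\le P_0(\text{reject})+o(1).$$

The tests in Proposition 4 may use $P_0$, $K$, $\ell$, $\delta$ and $g$. Algorithm 1 uses none of them and reaches the same boundary. In particular, $\mathcal I$ involves no projection of $z$ on $w$. Not knowing $\alpha$, which is what makes MWT's limit non-pivotal, costs nothing at the boundary.

### 3.3 Practical Implementation

There are at most $\log^{12}n$ admissible indices. At each quantile, the statistic depends on $a$ only through the indicators $1\{y_i\le w_i'a\}$, which take $O(n^k)$ patterns. Step 1 retains some of these patterns, and Step 2 minimizes over them separately for each date and quantile. For fixed $k$, the algorithm therefore needs only polynomially many operations and evaluations of instruments.

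The test is conservative, and we do not claim that it matches MWT's power when $\sqrt n\,\delta$ stays bounded. The two can be combined by the power enhancement device of Fan, Liao and Yao (2015).

**Corollary 1.** *Reject if a given MWT test rejects or if Algorithm 1 rejects with $\zeta=1/\log n$. Under $H_0$, the rejection probability exceeds that of the MWT test by at most $1/\log n$. Under every alternative it is at least that of the MWT test. It tends to one under the conditions of Proposition 3, provided that $\log N/\log\log n\to\infty$.*

One can also allow for instability in the coefficients of the controls, which (1) excludes.

**Corollary 2.** *Replace $\alpha$ in (1) by functions $\alpha_i$ that change at no more than $k_0$ unknown dates, with $k_0$ fixed. Reject $H_0$ if there are $k_0+1$ disjoint flagged intervals. Under A, this test has level $\zeta$ for every $n$. Under the conditions of Proposition 2, it rejects w.p.a.1.*

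### 3.4 Dating Regimes of Granger Causality

Fix $\tau\in\mathcal T_0$, and let $\mathcal G=\{i:\gamma_i(\tau)\ne0\}$. Let $\widehat{\mathcal G}_l$ be the union of all intervals $I$ of length $l$ for which $I\times\{\tau\}$ is flagged.

**Corollary 3.** *Let A, B.1 and C.1 hold, with $\zeta$ fixed. Suppose that $\mathcal G$ is a union of intervals of length at least $\ell$, on each of which $\gamma_i(\tau)$ is constant with norm at least $\delta$. Suppose that $\delta\le1$ and $\ell\delta^2/\log n\to\infty$. Then, with probability at least $1-\zeta-o(1)$,*
$$\mathcal G\subset\widehat{\mathcal G}_l\subset\{i:\operatorname{dist}(i,\mathcal G)<l\}\qquad\text{for all }\ell\le l\le n.$$

The number of regimes is unrestricted. No estimated break date enters a critical value, so MWT's conjecture is not needed.

## 4 Analytical Illustration: A Location Model

Let $y_i=\gamma_iz_i+\varepsilon_i$ and $w_i=1$. The $z_i$ are i.i.d., scalar, bounded and nondegenerate. The $\varepsilon_i$ are i.i.d. with a bounded density and are independent of the $z_i$. Let $\gamma_i$ follow (2) with $g=1$. This case is favourable to MWT, since their pivotality condition holds.

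**Proposition 5.** *In this model, suppose that $K=o(N)$ and $K\ell\delta=o(\sqrt n)$. Then MWT's statistics $\mathsf{LM}(\tau)$, $sup\mathsf{LM}$ and $exp\mathsf{LM}$ have the same limit distributions as under $H_0$.*

Under (4), $K\ell\delta/\sqrt n=N^{\kappa-1/2+o(1)}$. Proposition 5 therefore applies to every $\kappa<1/2$, however large $r$ is.

For a concrete comparison, take standard normal errors and one episode of length about $\sqrt n$. MWT's statistics have no asymptotic power against any $\delta\to0$. Algorithm 1 is consistent at $\delta=c\,n^{-1/4}\sqrt{\log n/\mathcal I}$ for every $c>1$.

The choice of $\mathcal T$ affects the constant. Formula (5) gives $\mathcal I=(2/\pi)\,\mathsf Ez_i^2$ at the median and $\mathcal I\approx0.986\,\mathsf Ez_i^2$ for $\mathcal T=[0.05,0.95]$. The parametric Fisher information is $\mathsf Ez_i^2$.

## 5 Conclusion

Granger causality in quantiles can be tested and dated with finite-sample error control, and this control costs nothing in the first-order detection boundary for short episodes.

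Some questions remain open. For $\kappa\ge1/2$ we prove consistency for every $r>0$, but do not determine the finer scale at which detection fails. Episodes of fixed amplitude and length of order $\log n$ also lie outside (4). Finally, the power results are asymptotic and we report no simulations. The weights $\pi_b$ were chosen for generality, and in moderate samples they should be concentrated on a few plausible indices. Proposition 1 holds for any such choice made in advance.

## Appendix A. Proofs

Write $\Lambda=\log N$. We repeatedly use $\log(1+t)\ge t-t^2$ for $t\ge-1/2$.

**Proof of Proposition 1.** For $(i,\tau)\in A_0$, Assumption A gives $\mathsf E_{i-1}\psi_\tau(y_i-w_i'\alpha(\tau))=0$. Each block factor of $M_b(A_0,\alpha)$ is thus nonnegative, with conditional mean at most one given the information at the start of the block. Hence $\mathsf EM_b(A_0,\alpha)\le1$. By Markov's inequality, $\sum_b\pi_bM_b(A_0,\alpha)<1/\zeta$ with probability at least $1-\zeta$.

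On this event, take any $A\subset A_0$. Since $M_b(A,\alpha)\le M_b(A_0,\alpha)$, we have $\alpha(\tau)\in\mathcal C_A(\tau)$ for every $\tau$. This in turn gives $M_b(A,\mathcal C_A)\le M_b(A_0,\alpha)$. So neither step flags $A$. $\square$

Call an interval $I$ *$c$-regular* if, for every unit vector $u$ and every subinterval $B$ with $|B|\ge|I|/10$, at least $c|I|$ dates in $B$ satisfy $\|x_i\|\le1/c$ and $|x_i'u|\ge c$. Under C.1 there is a $c>0$ such that, for each fixed $\lambda>0$, w.p.a.1 all intervals of length at least $\lambda\ell$ are $c$-regular. For long intervals this follows by splitting them into pieces of length at most $\ell$.

**Lemma A.1.** *Let B.1 hold, and fix $\tau\in\mathcal T_0$ and $c\in(0,1)$. There is a constant $C_0$ such that the following holds for all large $n$. Let the interval $I$, the vector $\bar\beta\in\mathbb R^m$ and the numbers $R\in(0,1]$ and $D$ be nonrandom and satisfy*
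$$\log\frac{en}{\zeta|I|}\le D\le2\log n,\qquad|I|R^2\ge C_0D,\qquad\sum_{i\in I}\|\beta_i(\tau)-\bar\beta\|\le\frac{|I|R}{C_0}.\tag{A.1}$$
*Then the probability that $I$ is $c$-regular and some $a\in\mathcal C_I(\tau)$ has $\|(0',a')'-\bar\beta\|\ge R$ is at most $C_0e^{-D}$.*

**Proof of Lemma A.1.** The constants $c_1,c_2,c_3$ below do not depend on $C_0$, which is taken large. By (A.1), $D\ge1$ and $|I|\ge C_0$.

*Reduction to finitely many instruments.* Let $\{u_l\}$ be a finite $c^2/8$-net of the unit sphere. For each $l$, take the tents of a sufficiently fine grid whose support meets $\{\|x\|\le1/c,\ |x'u_l|\ge c\}$. Multiply each by the sign of $x'u_l$ on its support and add them. This gives an instrument $\chi_l(x)$ at the single level $\tau$, with $|\chi_l|\le1$ and $|\chi_l(x)|=1$ on that set. Wherever $\chi_l(x)\ne0$, we have $\|x\|\le2/c$ and $\operatorname{sgn}(\chi_l(x))\,x'u_l\ge c/2$.

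Let $u=(0',a')'-\bar\beta$ satisfy $\|u\|\ge R$, and choose $u_l$ within $c^2/8$ of $u/\|u\|$. Put $\varsigma_i=\operatorname{sgn}\chi_l(x_i)$. Then $\varsigma_ix_i'u\ge cR/4$ whenever $\varsigma_i\neq0$. Since $w_i'a=x_i'\bar\beta+x_i'u$, monotonicity of $\psi_\tau$ gives
$$\chi_l(x_i)\psi_\tau(y_i-w_i'a)\ \ge\ X_i:=\chi_l(x_i)\psi_\tau(y_i-x_i'\bar\beta-\varsigma_icR/4).\tag{A.2}$$
The right side depends on $a$ only through $l$.

*The drift.* For $\varsigma_i\ne0$, the function $\Psi(s)=\varsigma_i\{F_i(x_i'\beta_i(\tau)+\varsigma_is)-\tau\}$ is nondecreasing and bounded by one in absolute value. By B.1 there is a $c_1\in(0,1)$ with $\Psi(s)\ge c_1s$ on $[0,1]$ and $\Psi(s)\ge s/c_1$ for $s\le0$. Hence $\Psi(s+t)\ge c_1s-|t|/c_1$ for $s\in[0,1]$ and all $t$. It follows that
$$\mathsf E_{i-1}X_i\ge\frac{c_1cR}{4}|\chi_l(x_i)|-\frac{2}{cc_1}\|\beta_i(\tau)-\bar\beta\|.$$

Take $\phi=\chi_l$, $b_2=b_4=1$ and $b_3=\lceil\log(n/|I|)\rceil+1$. Then $e^{-2}|I|\le L\le e^{-1}|I|$, so $I$ contains a block $B$, and $|I|/10\le|B|\le2L$. If $I$ is $c$-regular, the last condition in (A.1) yields
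$$\sum_{i\in B}\mathsf E_{i-1}X_i\ge c_2|I|R.\tag{A.3}$$

*The statistic.* Given the past, $X_i$ takes values in an interval of length at most one. By the Azuma–Hoeffding inequality, $\sum_B(X_i-\mathsf E_{i-1}X_i)\ge-\sqrt{|I|D}$ except with probability $e^{-2D}$.

Take $b_5=\lceil\sqrt D\rceil$ and $b_6=b_3$. Then $\sqrt{D/|I|}\le\theta\le2e/\sqrt{C_0}$, $\theta^2|B|\le8D$ and $b_3\le D+1$, so $b$ is admissible. When $I$ is $c$-regular, we obtain outside the exceptional event
$$\sum_{i\in B}\log(1+\theta X_i)\ge\theta\sum_{i\in B}X_i-8D\ge(c_2\sqrt{C_0}-9)D.$$
Here $\epsilon=L/n\ge e^{-D-1}$, so the other blocks contribute a factor of at least $(1-\epsilon)^{1/\epsilon}\ge1/4$. Also $\pi_b\ge c_3D^{-5}$. By (A.2),
$$\pi_bM_b(I,a)\ge\tfrac14c_3D^{-5}\exp\{(c_2\sqrt{C_0}-10)D-1\}\ge e^D\ge1/\zeta.$$
Thus $a\notin\mathcal C_I(\tau)$. A union bound over $l$ completes the proof. $\square$

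**Proof of Proposition 2.** Note that $\ell\to\infty$. Fix $\eta>0$. We first find a $c>0$ such that any sequence of intervals with $|I|\asymp\ell$ is $c$-regular with probability at least $1-\eta-o(1)$. In case (i) this was noted above.

In case (ii), let $\lambda_0$ be the smallest eigenvalue of $\mathsf J$. W.p.a.1, $\sum_B(x_i'u)^2\ge\lambda_0|I|/20$ for all $u$ and $B$ in the definition of regularity. For any $t>0$, dates with $|x_i'u|<t$ contribute at most $t^2|I|$ to this sum. Dates with $\|x_i\|>1/t$ contribute at most $t^2\sum_I\|x_i\|^4$, which is at most $Ct^2|I|/\eta$ with probability at least $1-\eta$. For small $t$, the remaining dates therefore contribute at least $\lambda_0|I|/40$. Each contributes at most $t^{-2}$, so $c=\min(t,t^2\lambda_0/40)$ works.

By the conditions on $g$, there are $\tau\in\mathcal T_0$ and a continuity point $v_0\in(0,1)$ of $g(\cdot,\tau)$ with $g(v_0,\tau)\ne0$. Put
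$$\bar\beta=(\sigma_1\delta g(v_0,\tau)',\alpha(\tau)')',\qquad R=c_4\delta,$$
where $0<c_4\le\|g(v_0,\tau)\|$ is small enough that $R\le1$. Then $\|(0',a')'-\bar\beta\|\ge R$ for every $a$.

Let $I$ consist of the dates of $I_1$ whose relative position is within a small fixed distance of $v_0$. Then $|I|\asymp\ell$ and $\|\beta_i(\tau)-\bar\beta\|\le R/C_0$ on $I$. Take
$$D=\max\Big\{\log\frac{en}{\zeta|I|},\ \min(\sqrt\ell\,\delta,\log n)\Big\}.$$
Then $D\to\infty$ and $D=o(\ell\delta^2)$, so (A.1) holds for large $n$. By Lemma A.1, $\mathcal C_I(\tau)$ is empty with probability at least $1-\eta-o(1)$. In that case $I$ and all its supersets are flagged. Since $\eta$ is arbitrary, the claim follows. $\square$

The next lemma replaces the independence and Gaussian tails available in sequence models. It adapts a moment argument familiar from branching martingales (Biggins, 1992). We use the inequality of von Bahr and Esseen (1965): for martingale differences $Y_j$ and $1\le\nu\le2$,
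$$\mathsf E\Big|\sum_jY_j\Big|^\nu\le2\sum_j\mathsf E|Y_j|^\nu.$$

**Lemma A.2.** *Let $N\to\infty$ and $q>0$. Let $\xi_i$ be martingale differences, bounded in absolute value by a nonrandom sequence that tends to zero. For disjoint nonrandom intervals $B_1,\dots,B_J$, put*
$$W_j=\prod_{i\in B_j}(1+\xi_i),\qquad V_j=\sum_{i\in B_j}\mathsf E_{i-1}\xi_i^2.$$

*(i) Suppose that $\max_jV_j\le(2q+o_p(1))\Lambda$. There are variables $\widetilde W_j$, equal to $W_j$ for all $j$ w.p.a.1, such that for each $\nu\in(1,2]$,*
$$\mathsf E\widetilde W_j^\nu\le N^{\nu(\nu-1)q+o(1)},\qquad\mathsf E\Big|\sum_{j\in S}(\widetilde W_j-1)\Big|^\nu\le|S|\,N^{\nu(\nu-1)q+o(1)},$$
*uniformly in $j$ and in nonrandom sets $S$.*

*(ii) Suppose that $\max_j|V_j-2q\Lambda|=o_p(\Lambda)$ and $J=N^{\kappa+o(1)}$. Then*
$$\max_j\log W_j\ge(2\sqrt{q\kappa}-q-o_p(1))\Lambda.$$

**Proof of Lemma A.2.** For fixed real $t$, Taylor expansion gives
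$$\log\mathsf E_{i-1}(1+\xi_i)^t=\{t(t-1)/2+o(1)\}\,\mathsf E_{i-1}\xi_i^2,\tag{A.4}$$
with a uniform nonrandom bound on the $o(1)$ term.

(i) Choose $q_n\to q$ such that $\max_jV_j\le2q_n\Lambda$ w.p.a.1. Within each $B_j$, replace $\xi_i$ by zero once the conditional variances up to and including date $i$ sum to more than $2q_n\Lambda$. Let $\widetilde W_j$ be the resulting product.

The replacement is predictable, so the $\widetilde W_j-1$, taken in time order, are martingale differences. By (A.4), $\widetilde W_j^\nu$ is at most $N^{\nu(\nu-1)q+o(1)}$ times a product of factors with conditional mean one. This gives the first bound. The second follows from the von Bahr–Esseen inequality and $|\widetilde W_j-1|^\nu\le\widetilde W_j^\nu+1$.

(ii) Put $W_j(t)=\prod_{i\in B_j}\{(1+\xi_i)^t/\mathsf E_{i-1}(1+\xi_i)^t\}$. By (A.4), uniformly in $j$,
$$W_j^t=W_j(t)\,N^{t(t-1)q+o_p(1)}.$$
The factors of $W_j(t)$ tend to one uniformly. They have conditional mean one and conditional variance $(t^2+o(1))\mathsf E_{i-1}\xi_i^2$. So part (i) applies to $W_j(t)$ with $t^2q$ in place of $q$.

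Suppose that $\kappa>0$ and $0<t<\sqrt{\kappa/q}$. Taking $\nu>1$ with $\nu t^2q<\kappa$ gives $J^{-1}\sum_jW_j(t)\to_p1$. Hence $\sum_jW_j^t=N^{\kappa+t(t-1)q+o_p(1)}$. For $0<s<t$,
$$\max_jW_j^{t-s}\ge\frac{\sum_jW_j^t}{\sum_jW_j^s}=N^{(t-s)(t+s-1)q+o_p(1)}.$$
Letting $s$ and $t$ increase to $\sqrt{\kappa/q}$ proves the claim.

If $\kappa=0$, take $t<0$. Since $\mathsf EW_1(t)=1$, we have $W_1(t)=O_p(1)$, and so $\log W_1\ge\{(t-1)q-o_p(1)\}\Lambda$. Now let $t\uparrow0$. $\square$

We also need the following consequence of C.2 when $\ell\to\infty$. Let $H(v,x)$ be a finite sum of products of a Riemann integrable function of $v$ and a bounded function that is continuous in $x$ and uniformly Lipschitz in $v$. If $L\asymp\ell$, then uniformly over $(t,t+L]\subset(0,n]$,
$$\frac1L\sum_{t<i\le t+L}H\Big(\frac{i-t}{L},x_i\Big)\to_p\int_0^1\!\!\int H\,d\mu\,dv.\tag{A.5}$$
To see this, partition $[0,1]$ into equal pieces, freeze $v$ on each piece and apply C.2. The error is bounded by oscillation sums, which vanish as the partition is refined.

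**Proof of Proposition 3.** Steps 1 to 5 treat $\kappa<1$, and Step 6 treats $\kappa=1$. Every index used below has entries $O(\Lambda)$, with $L\to\infty$ and $\theta|\phi|\to0$. It is therefore admissible, and $\pi_b=N^{-o(1)}$. So it suffices to find one index for which $M_b$ exceeds a fixed positive power of $N$ w.p.a.1.

*Step 1: the instrument.* Let $\Sigma$ be the matrix with entries $\tau\wedge\tau'-\tau\tau'$ on $\mathcal T_\phi$. Regard $\phi$ and $d$ as vectors indexed by $\mathcal T_\phi$, and put
$$\mathsf m=-\iint\phi'd\ \mu(dx)\,dv,\qquad\mathsf v=\iint\phi'\Sigma\phi\ \mu(dx)\,dv.$$
The sum in the definition of $\mathcal I$ equals $d'\Sigma^{-1}d$. By continuity in $\tau$ and Fatou's lemma, the supremum may be restricted to levels in $\mathcal T_0$.

For $\phi=-\Sigma^{-1}d\,1\{\|x\|\le M\}$, both $\mathsf m$ and $\mathsf v$ equal the integral of $d'\Sigma^{-1}d$ over $\{\|x\|\le M\}$. This function is an $L^2(dv\otimes\mu)$ limit of instruments supported in a common compact set, on which $d$ is bounded. We can therefore fix an instrument with $\mathsf m>0$, and a number $r_1$, such that
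$$\rho(\kappa)<r_1<r\,\mathsf m^2/\mathsf v.$$
We assume that at least half of the episodes have $\sigma_j=1$. Otherwise we use $-\phi$ and the episodes with $\sigma_j=-1$.

*Step 2: the nuisance parameter.* For each $\tau\in\mathcal T_\phi$, apply Lemma A.1 to the whole sample with $\bar\beta=(0',\alpha(\tau)')'$, $D=\Lambda$ and
$$R=C\delta\,(N^{-1/2}+K/N)=o(\delta).$$
For large $C$, (A.1) follows from (4). Thus w.p.a.1 each set $\mathcal C(\tau)$ computed from the whole sample lies within distance $R$ of $\alpha(\tau)$.

If Step 1 of the algorithm finds an empty set, the test rejects. Otherwise, with $C_1$ a bound for $\|w\|$ on the support of $\phi$ and $\phi_{i\tau}=\phi(v_i,x_i,\tau)$,
$$Z_i(\mathcal C)\ge X_i:=\sum_\tau\phi_{i\tau}\,\psi_\tau\big(y_i-w_i'\alpha(\tau)+C_1R\operatorname{sgn}\phi_{i\tau}\big).$$
Unlike $Z_i(\mathcal C)$, the variables $X_i$ are adapted, and $|X_i|\le|\phi|$. It suffices to bound $M_b$ with $X_i$ in place of $Z_i(\mathcal C)$.

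Put $\bar X_i=\mathsf E_{i-1}X_i$. By B.2, $|\bar X_i|\le CR$ outside the episodes and $|\bar X_i|\le C\delta$ everywhere. Moreover, uniformly in $i$,
$$\bar X_i=-\delta\sum_\tau\phi_{i\tau}\,d\Big(\frac{i-t_j}{\ell},x_i,\tau\Big)+o(\delta)\qquad(i\in I_j,\ \sigma_j=1),\tag{A.6}$$
$$\mathsf E_{i-1}(X_i-\bar X_i)^2=\sum_{\tau,\tau'}\phi_{i\tau}\phi_{i\tau'}(\tau\wedge\tau'-\tau\tau')+o(1).\tag{A.7}$$
For (A.7), note that the indicators in $X_i$ belong to nested events whose conditional probabilities tend to the respective levels $\tau$.

*Step 3: the blocks.* Fix a large integer $b_2$ and take $b_3=\lceil b_2\Lambda\rceil+1$, so that $e^{-2/b_2}\ell\le L\le e^{-1/b_2}\ell$. Consider the interval of length $L$ that starts at the first multiple of $L/b_2$ not below $t_j$. It lies in $(t_j,t_j+\ell]$, because $L(1+1/b_2)\le\ell$. It is a block for some $b_4\in\{1,\dots,b_2\}$.

By the pigeonhole principle, one value of $b_4$ gives such a block in $J\ge K/(2b_2)$ episodes with $\sigma_j=1$. Call these blocks *aligned*. Call a block *quiet* if it meets no episode. At most $CK$ blocks are not quiet.

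For a fixed $q>0$ chosen below, take $b_5=\lceil\sqrt{2q\Lambda/\mathsf v}\,\rceil$. Then $\theta\asymp\delta$. Set $\xi_i=\theta(X_i-\bar X_i)/(1+\theta\bar X_i)$ and factorize
$$\prod_{i\in B}(1+\theta X_i)=G_BW_B,\qquad G_B=\prod_{i\in B}(1+\theta\bar X_i),\qquad W_B=\prod_{i\in B}(1+\xi_i).\tag{A.8}$$
The $\xi_i$ are martingale differences of size $O(\delta)$. By (A.5) and (A.7), their conditional variances sum to $V_B=(2q+o_p(1))\Lambda$, uniformly over all blocks. Hence Lemma A.2 applies.

On an aligned block, $|v_i-(i-t_j)/\ell|\le2/b_2$ and $|I_j\setminus B|\le2\ell/b_2+1$. Since $\phi$ is Lipschitz, (A.5) and (A.6) give
$$\sum_{i\in B}\bar X_i\ge\ell\delta\{\mathsf m-C/b_2-o_p(1)\}$$
uniformly over aligned blocks, with $C$ independent of $b_2$. Also $\theta\ell\delta\ge(2+o(1))\Lambda\sqrt{qr/\mathsf v}$ and $\theta^2\sum_B\bar X_i^2=o(\Lambda)$. For large enough $b_2$ we conclude that, w.p.a.1,
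$$\log G_B\ge2\sqrt{qr_1}\,\Lambda\qquad\text{on all aligned blocks}.\tag{A.9}$$
On quiet blocks,
$$G_B\ge1-\theta\sum_{i\in B}|\bar X_i|\ge\underline G:=1-C\Lambda(N^{-1/2}+K/N),\tag{A.10}$$
and $\underline G\to1$.

*Step 4: the case $\kappa\le1/4$.* Take $q=1$ and $b_6=\lceil b_3/b_2\rceil$. Then $\epsilon\asymp1/N$ and there are at most $1/\epsilon$ blocks. Keep the best aligned block and bound every other factor below by $1-\epsilon$. By (A.9) and Lemma A.2(ii),
$$\log M_b\ge\log(\epsilon/4)+\max_{B\text{ aligned}}\log(G_BW_B)\ge2\{\sqrt{r_1}+\sqrt\kappa-1-o_p(1)\}\Lambda.$$
The constant is positive because $r_1>(1-\sqrt\kappa)^2$.

This argument uses only aligned blocks and $R=o(\delta)$. If $K=1$ and $I\supset I_1$ has $|I|/\ell\to\infty$, apply Lemma A.1 in Step 2 to $I$, with $D=2\Lambda$ and $R=C\delta\sqrt{\ell/|I|}$. The same bound then holds for $M_b(I,\mathcal C_I)$. This proves the second assertion of the proposition.

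*Step 5: the case $1/4<\kappa<1$.* Choose $q$ with $\rho(\kappa)<q<\min(r_1,1/4)$. Then $\kappa+q>1/2$, so we can choose $s$ with
$$1/2+q<s<\kappa+2q.$$
Take $b_6=\lceil s\Lambda\rceil$, so that $\epsilon\asymp N^{-s}$.

For a quiet block put $Y_B=\epsilon(\underline GW_B-1)\ge-1/2$. Since $\epsilon^2N^{1+2q+o(1)}\to0$, Lemma A.2(i) with $\nu=2$ gives $\epsilon\sum(W_B-1)=o_p(1)$ and $\sum Y_B^2=o_p(1)$, where the sums run over quiet blocks. By (A.10), these blocks contribute to $\log M_b$ at least
$$\sum(Y_B-Y_B^2)\ge-C\epsilon N(1-\underline G)-o_p(1)\ge-C\epsilon K\Lambda-o_p(1).$$
The last step uses $\epsilon\Lambda\sqrt N\to0$.

Put $\epsilon_1=\epsilon N^{2q}$. By (A.9), the factor of an aligned block is at least $(1-\epsilon)(1+\epsilon_1W_B)$. Fix $\nu\in(1,2]$ with $\nu q<1/4$. For $t\ge0$ we have $\log(1+t)\ge t-t^\nu$. Since $\nu q<\kappa$, Lemma A.2(i) gives, for sums over aligned blocks,
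$$\sum W_B=J\{1+o_p(1)\},\qquad\epsilon_1^{\nu-1}\sum W_B^\nu=J\,O_p\big(N^{(\nu-1)(2q-s+\nu q)+o(1)}\big).$$
The last exponent is negative because $2q-s+\nu q<q-1/2+\nu q<0$. Therefore
$$\sum_{B\text{ aligned}}\log(1+\epsilon_1W_B)\ge\{1-o_p(1)\}\,\epsilon N^{2q}J.\tag{A.11}$$

The remaining factors $1-\epsilon$ number at most $CK$. Collecting terms,
$$\log M_b\ge\{1-o_p(1)\}\,\epsilon N^{2q}J-C\epsilon K\Lambda-o_p(1).$$
As $J\asymp K$, the first term dominates. It is of order $N^{\kappa+2q-s+o(1)}$, and its exponent is positive.

*Step 6: the case $\kappa=1$.* Carry out the construction in the proof of Proposition 2 in each of $J\ge K/2$ episodes with a common sign. This gives intervals $I$ of a common length $|I|\asymp\ell$, with a common $\bar\beta$ and a common $R\asymp\delta$. They satisfy the last condition in (A.1), and w.p.a.1 all are $c$-regular. Every $a$ satisfies (A.2) for some $l$.

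The derivation of (A.3) used only regularity, that last condition and $|I|$ being large. The entries $b_2,b_3,b_4$ chosen there depend only on $|I|$. So for each $l$, (A.3) holds on $J$ blocks of one block system.

Now take $b_5=\lceil\sqrt{q\Lambda}\,\rceil$ and $b_6=\lceil\Lambda\rceil$, and factorize as in (A.8) with the $X_i$ of (A.2). On these $J$ blocks, $V_B\le2q\Lambda$ and
$$\log G_B\ge\theta c_2|I|R-\theta^2|B|\ge\{c_5\sqrt q-q-o(1)\}\Lambda,$$
where $c_5>0$ does not depend on $q$. For a small enough $q<1/4$, the right side exceeds $2q\Lambda$.

The proof of (A.11) used only Lemma A.2(i), and it applies here with $s=1$. All factors $1-\epsilon$ together cost $O(\epsilon N)=O(1)$ on the logarithmic scale. Since there are finitely many $l$, w.p.a.1 every $a$ has an index with $\log M_b\ge N^{q}$. Hence $\mathcal C(\tau)$ is empty and the test rejects. $\square$

**Proof of Proposition 4.** *Construction of the alternatives.* For given $(v,x)$, define
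$$T(\tau)=F\big(w'\alpha(\tau)+\delta z'g(v,\tau)\mid x\big),\qquad\tau\in\mathcal T.$$
Set $T(0)=0$ and $T(1)=1$, and interpolate linearly on $[0,\tau_-]$ and $[\tau_+,1]$. Extend $d$ linearly in the same way. Dots denote derivatives in $\tau$.

On $\mathcal T$ we have $T(\tau)=\tau+\delta d+o(\delta)$. If $\mathcal T$ is not a point, differentiating $F(w'\alpha(\tau)\mid x)=\tau$ gives $w'\dot\alpha=1/f$. It follows that $\dot f=F_{yy}/f$, with $F_{yy}$ evaluated at $w'\alpha(\tau)$. On $\mathcal T$ we then have
$$\dot T=\{f+\delta F_{yy}\,z'g+o(\delta)\}\{1/f+\delta z'\dot g\}.$$
In either case, uniformly in $v$, $x$ and $\tau\in[0,1]\setminus\{\tau_-,\tau_+\}$,
$$\dot T=1+\delta\dot d+o(\delta).\tag{A.12}$$
So $T$ is an increasing bijection of $[0,1]$ for large $n$.

At a date $i$ with relative position $v$ in an episode, let $y_i$ have the conditional distribution function $T^{-1}\circ F(\cdot\mid x_i)$. Leave all other conditional laws as under $P_0$, including those of the regressors given the past. Then (2) and A hold with all signs positive. Assumption B.2 holds with the same $f$, because the conditional density changes by a factor $1+O(\delta)$.

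This factor equals $1+\xi_i=1/\dot T(T^{-1}(U_i))$, where $U_i=F(y_i\mid x_i)$ is conditionally uniform under $P_0$. Under $P_0$, therefore, $\mathsf E_{i-1}\xi_i=0$ and, by (A.12),
$$\mathsf E_{i-1}\xi_i^2=\int_0^1\frac{(1-\dot T)^2}{\dot T}\,d\tau=\delta^2\int_0^1\dot d^{\,2}d\tau+o(\delta^2).$$
By (5) and (A.5), these variances sum to $(2q+o_p(1))\Lambda$ with $q=r\mathcal I$, uniformly over the possible episodes.

*The mixture.* Let $J=\lfloor N/K\rfloor$. Arrange $KJ$ consecutive intervals of length $\ell$ into $K$ groups of $J$. Place one episode uniformly at random in each group, independently across groups, and call the resulting mixture $\bar P$. Its likelihood ratio with respect to $P_0$ is $\prod_{l=1}^K(1+Y_l)$, where $Y_l$ is the average of $W_j-1$ over group $l$.

Replace $W_j$ by $\widetilde W_j$ from Lemma A.2(i), which w.p.a.1 changes nothing. Then both $\mathsf E|\sum_lY_l|^\nu$ and $\sum_l\mathsf E|Y_l|^\nu$ are at most
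$$KJ^{1-\nu}N^{\nu(\nu-1)q+o(1)}=N^{\omega+o(1)},\qquad\omega=1-\nu(1-\kappa)+\nu(\nu-1)q.$$
Since $q<\rho(\kappa)$, some $\nu\in(1,2]$ makes $\omega$ negative:

- If $\kappa\ge1/4$, take $\nu=2$. Then $\omega=2(q+\kappa-1/2)$.
- If $0<\kappa<1/4$, take $\nu=1/(1-\sqrt\kappa)$. Then $\omega=\sqrt\kappa\,\{q/\rho(\kappa)-1\}$.
- If $\kappa=0$, take $\nu<1/q$. Then $\omega=(\nu-1)(\nu q-1)$.

It follows that $\sum_lY_l\to_p0$ and $\sum_lY_l^2\to_p0$. The likelihood ratio thus tends to one in $P_0$-probability. It is nonnegative with mean one, so it also converges in $L^1$. Hence $\bar P$ and $P_0$ merge in total variation.

*Choice of the positions.* Enumerate the tents in $x$ as $h_1,h_2,\dots$. Assumption C.2 is equivalent to $\Xi_n\to_p0$, where
$$\Xi_n=\sum_l2^{-l}\max_{|I|\le\ell}\frac1\ell\Big|\sum_{i\in I}\Big\{h_l(x_i)-\int h_l\,d\mu\Big\}\Big|\in[0,1].$$
By the convergence in total variation, the mean $\eta_n$ of $\Xi_n$ under $\bar P$ tends to zero. By Markov's inequality, a fraction of at least $1-\sqrt{\eta_n}$ of the placements have $\mathsf E\Xi_n\le\sqrt{\eta_n}$. One of these has rejection probability at most
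$$\bar P(\text{reject})/(1-\sqrt{\eta_n})=P_0(\text{reject})+o(1).$$
Take its law as $P_n$. $\square$

**Proof of Corollary 1.** The first claim follows from Proposition 1, and the second holds by construction. The third follows from Proposition 3, since $\log(1/\zeta)=\log\log n=o(\Lambda)$. $\square$

**Proof of Corollary 2.** Repeat the proof of Proposition 1, evaluating the score at date $i$ at $\alpha_i$. Under $H_0$, with probability at least $1-\zeta$, no interval on which $\alpha_i$ is constant is flagged. Any $k_0+1$ disjoint intervals include such an interval, which gives the level.

For consistency, split the interval $I$ in the proof of Proposition 2 into $2k_0+1$ nearly equal parts. On at least $k_0+1$ of them $\alpha_i$ is constant. That proof shows that each of these is flagged w.p.a.1. $\square$

**Proof of Corollary 3.** By Proposition 1, with probability at least $1-\zeta$, every flagged set $I\times\{\tau\}$ has $I\cap\mathcal G\neq\emptyset$. This gives the second inclusion.

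For the first, apply Lemma A.1 to each interval $I$ of length $\ell$ inside a causal regime. Take $\bar\beta$ equal to the value of $\beta_i(\tau)$ on $I$, $R=\delta$ and $D=2\log n$. There are at most $n$ such intervals, and w.p.a.1 all are $c$-regular. So w.p.a.1 all the sets $\mathcal C_{I\times\{\tau\}}(\tau)=\mathcal C_I(\tau)$ are empty. These intervals cover $\mathcal G$, and all their supersets are flagged. $\square$

**Proof of Proposition 5.** We compare the data $(y_i,z_i)$ with the null data $(\varepsilon_i,z_i)$. Outside the episodes $y_i=\varepsilon_i$, and inside them $|y_i-\varepsilon_i|\le C\delta$. For every $a$, the vectors $(1\{y_i\le a\})_i$ and $(1\{\varepsilon_i\le a\})_i$ thus differ in at most
$$Q=\sup_{t}\#\Big\{i\in\bigcup_jI_j:|\varepsilon_i-t|\le C\delta\Big\}$$
places. The Dvoretzky–Kiefer–Wolfowitz inequality and the bounded density give $Q=O(K\ell\delta)+O_p(\sqrt{K\ell})=o_p(\sqrt n)$.

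MWT's restricted estimators for the two data sets are sample $\tau$-quantiles, say $\hat a$ and $\hat a_0$. Almost surely there are no ties, so $\#\{y_i\le\hat a\}$ and $\#\{\varepsilon_i\le\hat a_0\}$ are both within one of $n\tau$. The sets $\{i:\varepsilon_i\le\hat a\}$ and $\{i:\varepsilon_i\le\hat a_0\}$ are nested, and their sizes differ by at most $Q+2$. Hence $1\{y_i\le\hat a\}\ne1\{\varepsilon_i\le\hat a_0\}$ at no more than $2Q+2$ dates, for every $\tau$.

Since the regressors are bounded,
$$\sup_{\lambda,\tau}\Big\|n^{-1/2}\sum_{i\le\lambda n}x_i\{\psi_\tau(y_i-\hat a)-\psi_\tau(\varepsilon_i-\hat a_0)\}\Big\|=o_p(1).$$
Both subgradient processes are standardized by the same matrix, which has a nonsingular limit. The statistics $\mathsf{LM}(\tau)$, $sup\mathsf{LM}$ and $\log(exp\mathsf{LM})$ are Lipschitz functions of the standardized process in the supremum norm. They therefore differ by $o_p(1)$ between the two data sets. $\square$
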